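# Exact Limits of Response Selection in Multivariate Regression with an Unknown Error Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate linear regression, the response true model is the smallest set of responses that carries all the information about the predictors. An, Guo and Wang showed that it can be selected consistently under normality. We determine what remains possible when the dimensions are fixed and the errors, independent of the predictors, have an unknown positive density with finite variance. Let $q$ be the number of responses and $K$ the rank of the coefficient matrix, with $1\le K<q$. The largest limiting probability of correct selection that can be guaranteed at every fixed model is exactly $1/(q-K)$ for nonlattice predictors. It is $1/(q-K+1)$ for lattice predictors, such as dummy variables. Neither value improves if the error density is known to be infinitely differentiable and arbitrarily close to normal. Both follow from a characterization of all attainable closed convex guarantees. Whenever the value is below one, consistency over a Denjoy–Carleman class of error densities is possible if and only if the class is quasi-analytic.

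*Keywords:* Conditional Independence; Lower Bound; Multivariate Regression; Response Selection; Selection Consistency; Structure Dimension

## 1. INTRODUCTION

Many studies record several responses on each subject. Some of them may depend on the predictors only through the others. A multivariate regression therefore poses two selection problems, one for the predictors and one for the responses.

An, Guo and Wang [1] treated both. They called a set of responses sufficient if, given that set, the other responses are independent of the predictors. The intersection of all sufficient sets is the response true model (RTM). Under normality, they showed that its size is at least the rank of the coefficient matrix and that it equals the support of the canonical loadings. They then proved that an adaptive LASSO tuned by BIC selects it consistently in fixed dimensions. They also suggested that responses are harder to select than predictors, and that the method extends to some nonnormal data. Later work on response selection [6, 15] and on selection in canonical correlation analysis [7, 10] targets zero patterns of coefficients, precision matrices or loadings. Without normality, such patterns need not describe conditional independence.

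We ask how far selection consistency for the RTM can be extended, by any method, when the regression stays linear but the error density is unknown. The answer is exact. For positive error densities with finite variance, the responses can be ranked so that the RTM is an initial segment with probability tending to one. For nonlattice predictors, one can also decide whether the length of this segment equals the rank. Nothing more can be guaranteed. In particular, guessing uniformly among the remaining lengths maximizes the guaranteed probability of correct selection. Our lower bound concerns pointwise consistency, as in Theorem 4 of [1]: the error density does not change with the sample size.

The closest earlier work is on testing one conditional independence hypothesis. Shah and Peters [13] proved that tests with uniformly valid level have only trivial power, and [9] obtained testing rates under smoothness. Negative results on pointwise testing were given recently in [3], for finite-precision tests, and by Sutherland [16]. Part (4) of our Corollary 1 is the counterpart of these results in the regression model. Topological and category arguments for consistency go back to [4, 8], and perturbing two nuisance functions in step is familiar from [11]. To our knowledge, the exact solution of the selection problem is new, as are the roles of the rank, of lattice predictors and of quasi-analyticity.

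Section 2 states the results, Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE LIMITS OF RESPONSE SELECTION

### 2.1. The Regression Framework

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, where $p$ and $q$ are fixed and
$$Y=B^\top X+\mathcal E. \tag{1}$$
The following assumptions hold throughout.

(C1) The law of $X$ is fixed. It has mean zero and a finite, positive definite covariance matrix.

(C2) The error $\mathcal E$ is independent of $X$. It has mean zero, finite covariance and a positive density $f$.

Let $\mathcal F$ be the class of densities allowed by (C2). A *model* is a pair $(B,f)$.

Write $\mathcal N_F=\{1,\dots,q\}$. For $\mathcal N\subset\mathcal N_F$, let $Y_{\mathcal N}$ be the corresponding subvector of $Y$, and $B_{\mathcal N}$ the corresponding columns of $B$. Following [1], $\mathcal N$ is a sufficient response model (SRM) if $Y_{\mathcal N^c}$ and $X$ are independent given $Y_{\mathcal N}$. The RTM $\mathcal N_T$ is the intersection of all SRMs. The predictor true model $\mathcal M_T$ indexes the nonzero rows of $B$. The structure dimension is $K_0=\operatorname{rank}(B)$.

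The least squares estimator satisfies $\hat B-B=O_p(n^{-1/2})$. Thresholding its row norms and singular values at $n^{-1/4}$ therefore recovers $\mathcal M_T$ and $K_0$ consistently at every model. Only $\mathcal N_T$ is in question.

Call $\xi\in\mathbb R^p\setminus\{0\}$ a *lattice vector* if $\xi^\top X\in c+\mathbb Z$ almost surely for some $c$. We say that $X$ is *lattice* if such a vector exists, and *nonlattice* otherwise. A predictor vector with a density is nonlattice. One that includes a centered dummy variable is lattice.

Let $G$ be the closed subgroup of $\mathbb R^p$ generated by differences of support points of $X$. Every proper closed subgroup lies in $\{x:\xi^\top x\in\mathbb Z\}$ for some $\xi\ne0$. Hence $X$ is nonlattice exactly when $G=\mathbb R^p$. Our procedures use the law of $X$ only through $G$, while our lower bounds allow that law to be known completely.

### 2.2. The Structure Dimension without Normality

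We first record what survives of Theorems 1 and 2 of [1]. Let $\nu_1,\dots,\nu_{K_0}\in\mathbb R^q$ be the response loadings of the canonical pairs with positive correlation.

**Theorem 1.** *Assume (C1) and (C2).*

1. *A set $\mathcal N$ is an SRM if and only if $\mathcal N\supset\mathcal N_T$.*
2. *We have $\operatorname{rank}(B_{\mathcal N_T})=K_0$. Hence $K_0\le\min\{|\mathcal M_T|,|\mathcal N_T|\}$.*
3. *Suppose $X$ is nonlattice and $|\mathcal N_T|=K_0$. Then the population least squares residual of $Y_{\mathcal N_T^c}$ on $Y_{\mathcal N_T}$ is independent of $(X,Y_{\mathcal N_T})$, and $\mathcal N_T$ is the union of the supports of $\nu_1,\dots,\nu_{K_0}$.*

The proof is in Appendix A. Thus, for nonlattice predictors, the method of [1] has the right target whenever $|\mathcal N_T|=K_0$. One additional relevant response changes the problem, as we show next.

### 2.3. A Lower Bound

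A *procedure* is a sequence of measurable, possibly randomized, functions of the sample with values in a finite set of decisions. It is a *selector* if its decision is a subset $\widehat{\mathcal N}$ of $\mathcal N_F$. Let $\pi_n(B,f)$ be the distribution of the decision.

A *requirement* is a nonempty closed convex set $\mathcal C$ of distributions on the decisions. A procedure *meets* $\mathcal C$ at $(B,f)$ if
$$\operatorname{dist}\{\pi_n(B,f),\mathcal C\}\to0\qquad\text{as }n\to\infty .$$
For example, meeting $\{\rho:\rho(\{\mathcal N\})\ge\gamma\}$ means that $\liminf_nP(\widehat{\mathcal N}=\mathcal N)\ge\gamma$. An asymptotic bound on any expected loss has the same form.

We measure local smoothness on the Denjoy–Carleman scale. Let $L=(L_k)_{k\ge0}$ be a positive sequence with $L_0=1$ and $L_k/k!$ log-convex. The class $C^L$ consists of the smooth functions $u$ such that, on each compact set, $|\partial^\alpha u|\le A^{|\alpha|+1}L_{|\alpha|}$ for some $A$ and all multi-indices $\alpha$. It is an algebra, contains the real analytic functions, and is preserved by affine substitutions.

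The class is called *quasi-analytic* if $\sum_kL_k/L_{k+1}=\infty$. The Denjoy–Carleman theorem and the associated cutoff construction [5, Section 1.3] give two facts.

- If $C^L$ is quasi-analytic, a member that vanishes on a nonempty open set vanishes everywhere.
- Otherwise, for each $R>0$, it contains an even function $\chi_R:\mathbb R\to[0,1]$ that equals $0$ on $[-R,R]$ and $1$ outside $[-R-1,R+1]$.

The analytic class, $L_k=k!$, is quasi-analytic. The Gevrey classes, $L_k=(k!)^\sigma$ with $\sigma>1$, are not.

For a centered normal density $\varphi$ and $0<\eta<1$, let $\mathcal F(\varphi,\eta,L)$ be the set of even densities $f\in C^L$ with $|f/\varphi-1|\le\eta$ everywhere.

**Theorem 2.** *Suppose $C^L$ is not quasi-analytic. Fix $\eta\in(0,1)$, a matrix $B$ of rank $K\ge1$, and a centered normal density $\varphi$. Let $\mathcal N_*$ be the RTM of $(B,\varphi)$, and let*
$$\mathcal N_*\subset\mathcal N_1\subsetneq\cdots\subsetneq\mathcal N_r .$$
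*Assume that $|\mathcal N_1|>K$, or that the column space of $B$ contains a lattice vector. Suppose that a procedure, for each $i$, meets a requirement $\mathcal C_i$ at every model $(B,f)$ with $f\in\mathcal F(\varphi,\eta,L)$ and $\mathcal N_T=\mathcal N_i$. Then*
$$\mathcal C_1\cap\cdots\cap\mathcal C_r\ne\emptyset .$$

The proof is in Appendix B. The conclusion says that the same requirements could have been met without data, by drawing the decision from a common point of the $\mathcal C_i$. This holds even when $B$ and $\varphi$ are known.

The construction rests on the weak limit
$$(1+u\cos kz)(1+2v\cos kz)\ \longrightarrow\ 1+uv,\qquad k\to\infty .$$
Take $u$ to be a function of the errors in $\mathcal N$, and $v$ a function of linear contrasts that $X$ does not affect. If $\cos kz$ is of both kinds, then multiplying a density by either factor preserves the sufficiency of $\mathcal N$. Multiplying by the limit need not. A suitable $z$ exists when $|\mathcal N|>K$, and a lattice supplies one even when $|\mathcal N|=K$.

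### 2.4. The Attainable Guarantees

Theorem 2 turns out to be the only obstruction. Fix $1\le K\le\min\{p,q-1\}$ and define
$$k_*=\begin{cases}K+1,&X\text{ nonlattice},\\ K,&X\text{ lattice},\end{cases}\qquad\qquad d=q-k_*+1 .$$
Call $\mathcal N_1\subsetneq\cdots\subsetneq\mathcal N_r$ an *ambiguous chain* if $|\mathcal N_1|\ge k_*$. The longest such chains have $d$ members.

Let $\varphi_q$ be the standard normal density on $\mathbb R^q$. Let $\mathcal F'$ be any class with
$$\mathcal F(\varphi_q,\eta,L)\subset\mathcal F'\subset\mathcal F$$
for some $\eta\in(0,1)$ and some $C^L$ that is not quasi-analytic. Let $\mathcal P$ consist of the models with $\operatorname{rank}(B)=K$ and $f\in\mathcal F'$.

**Theorem 3.** *Assign a requirement $\mathcal C_{\mathcal N}$ to each $\mathcal N$ with $|\mathcal N|\ge K$. A procedure meeting $\mathcal C_{\mathcal N_T}$ at every model in $\mathcal P$ exists if and only if*
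$$\mathcal C_{\mathcal N_1}\cap\cdots\cap\mathcal C_{\mathcal N_r}\ne\emptyset\quad\text{for every ambiguous chain.}$$

**Corollary 1.** *In the setting of Theorem 3, the following hold.*

1. *The best guaranteed probability of correct selection is*
$$\max_{\widehat{\mathcal N}}\ \inf_{\mathcal P}\ \liminf_{n\to\infty}P(\widehat{\mathcal N}=\mathcal N_T)=\frac1d .$$
2. *Given numbers $\gamma_{\mathcal N}\in[0,1]$, some selector has $\liminf_nP(\widehat{\mathcal N}=\mathcal N_T)\ge\gamma_{\mathcal N_T}$ throughout $\mathcal P$ if and only if the $\gamma_{\mathcal N}$ sum to at most one along every ambiguous chain.*
3. *The best guaranteed number of misclassified responses is*
$$\min_{\widehat{\mathcal N}}\ \sup_{\mathcal P}\ \limsup_{n\to\infty}E|\widehat{\mathcal N}\,\triangle\,\mathcal N_T|=\frac{d-1}2 .$$
4. *If $d\ge2$ and $\limsup_nP(\widehat{\mathcal N}\not\subset\mathcal N_T)\le\alpha$ throughout $\mathcal P$, then $\inf_{\mathcal P}\liminf_nP(\widehat{\mathcal N}\supset\mathcal N_T)\le\alpha$.*

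Both results are proved in Appendix C. The limit in $n$ is taken before the worst case over models, so the failure is not just a lack of uniformity.

For nonlattice predictors, consistent selection over $\mathcal P$ is possible exactly when $q=K+1$. For lattice predictors it is impossible for every $q>K$. The constraints in part (2) define the chain polytope of [14]. In particular, consistency over a list of candidate RTMs is possible exactly when no candidate of size at least $k_*$ is contained in another.

### 2.5. Smoothness That Restores Consistency

The smoothness allowed in Theorem 2 cannot be increased on the Denjoy–Carleman scale.

**Theorem 4.** *Assume (C1). For each of the following classes there is a selector with $P(\widehat{\mathcal N}=\mathcal N_T)\to1$ at every model whose error density belongs to the class:*

1. *$\mathcal F\cap C^L$, where $C^L$ is quasi-analytic;*
2. *the densities $f\in\mathcal F$ with $\int|f(y-h)-f(y)|\,dy=O(\|h\|^\sigma)$ as $h\to0$, for some unknown $\sigma\in(0,1]$.*

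*Consequently, if $d\ge2$, consistent selection over all models of rank $K$ with $f\in\mathcal F\cap C^L$ is possible if and only if $\sum_kL_k/L_{k+1}=\infty$.*

The proof is in Appendix D. Class (2) includes the densities in $\mathcal F$ with finite Fisher information. So a weak global condition restores consistency, whereas a local condition on this scale must amount to unique continuation.

## 3. EXAMPLES

**Example 1.** Let $X$ be standard normal, $Y_1=X+\varepsilon_1$ and $Y_2=\varepsilon_2$. Let $\varepsilon_2\sim N(0,1)$ and $\varepsilon_1\mid\varepsilon_2\sim N(0,1+\varepsilon_2^2)$. The response $Y_2$ is uncorrelated with $X$ and $Y_1$, so $\nu_1$ has support $\{1\}$. The log likelihood ratio of $X=t$ against $X=0$ is
$$\frac{2ty_1-t^2}{2(1+y_2^2)},$$
so $\mathcal N_T=\{1,2\}$. The support identity in Theorem 1(3) therefore fails already when $|\mathcal N_T|=K_0+1$.

**Example 2.** Let $p=K=1$ and $q=2$. If $X$ is a centered treatment indicator, the best guarantee over $\mathcal P$ is $1/2$. If $X$ is a centered dose with three levels $0$, $1$ and $\sqrt2$, then $G=\mathbb R$ and a consistent selector exists.

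**Example 3.** The linear simulation designs in [1] have normal predictors and $|\mathcal N_T|=K_0$, which is the favourable case of Theorem 1(3). If this equality is not known in advance, the dimensions $q=20$ and $K=2$ used there give a best guarantee of $1/18$ over $\mathcal P$. The teaching evaluation data in [1] have nine responses, binary predictors and estimated rank one. For that configuration the best guarantee over $\mathcal P$ is $1/9$.

## 4. CONCLUSIONS

With an unknown positive error density of finite variance, the predictors in a multivariate linear regression can be selected consistently. For the responses, the best guarantee is $1/d$. The loss lies entirely in choosing the model size, so no tuning criterion can remove it without further assumptions.

The unfavourable densities oscillate rapidly in the tails, and the relevance of the additional responses can be very weak. A known lower bound on the dependence coefficients of Appendix C would restore consistency, as do the conditions of Theorem 4. We have not determined optimal rates under those conditions, or treated growing $p$ and $q$.

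## APPENDIX

Write $\ell=\log f$ and $\Lambda=B^\top G$. By (C1), the group $\Lambda$ spans the row space $V$ of $B$. Define
$$H_{\mathcal N}=\{h\in\mathbb R^q:\ \ell(y-h)-\ell(y)\text{ is a.e. a function of }y_{\mathcal N}\}.$$

**Lemma 1.** *Each $H_{\mathcal N}$ is a closed group, and $H_{\mathcal N}\cap H_{\mathcal N'}=H_{\mathcal N\cap\mathcal N'}$. A set $\mathcal N$ is an SRM if and only if $\Lambda\subset H_{\mathcal N}$.*

**Proof.** Functions of $y_{\mathcal N}$ are preserved by translations, sums and differences, so $H_{\mathcal N}$ is a group. Translation of a measurable function is continuous for local convergence in measure. Functions of $y_{\mathcal N}$ are closed under this convergence, so $H_{\mathcal N}$ is closed. The intersection formula follows from Fubini's theorem.

Let $f_{\mathcal N}$ be the density of $\mathcal E_{\mathcal N}$. The conditional density of $Y_{\mathcal N^c}$ given $Y_{\mathcal N}=y_{\mathcal N}$ and $X=x$ is
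$$f(y-B^\top x)\big/f_{\mathcal N}(y_{\mathcal N}-B_{\mathcal N}^\top x).$$
It is a.e. the same for $x$ and $x'$ exactly when $B^\top(x-x')\in H_{\mathcal N}$. Since $f>0$, the set $\mathcal N$ is an SRM exactly when this holds for almost all pairs $x,x'$. As $H_{\mathcal N}$ is a closed group, this is equivalent to $\Lambda\subset H_{\mathcal N}$. ∎

### Appendix A. Proof of Theorem 1

*Step 1.* By Lemma 1, the SRMs are closed under intersections and under taking supersets. This proves (1).

*Step 2.* Put $\mathcal N=\mathcal N_T$. Part (2) is trivial if $\mathcal N=\mathcal N_F$, so suppose otherwise. For every $h\in\Lambda$, Lemma 1 gives
$$\operatorname{Law}(\mathcal E_{\mathcal N^c}+h_{\mathcal N^c}\mid\mathcal E_{\mathcal N}=t-h_{\mathcal N})=\operatorname{Law}(\mathcal E_{\mathcal N^c}\mid\mathcal E_{\mathcal N}=t)\quad\text{for a.e. }t. \tag{2}$$
Let $M(t)$ be the vector of coordinatewise medians of the law on the right. It is measurable, and it is unique because $f>0$. By (2),
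$$M(t)-M(t-h_{\mathcal N})=h_{\mathcal N^c}\quad\text{for a.e. }t. \tag{3}$$

Suppose $v\in V$ and $v_{\mathcal N}=0$. Write $v$ as a real linear combination of finitely many elements of $\Lambda$. Dirichlet's simultaneous approximation theorem, applied to the coefficients, gives integers $k_i\ge1$ and points $h^{(i)}\in\Lambda$ with $h^{(i)}-k_iv\to0$.

Then $h^{(i)}_{\mathcal N}\to0$, so the left side of (3) tends to zero locally in measure. Hence $k_iv_{\mathcal N^c}\to0$, which forces $v=0$. Thus $v\mapsto v_{\mathcal N}$ is injective on $V$, and $\operatorname{rank}(B_{\mathcal N})=K_0$. The bound $K_0\le|\mathcal M_T|$ is immediate.

*Step 3.* Under the assumptions of (3), $\Lambda=V$. By Step 2, $V=\{(\tau,C^\top\tau):\tau\in\mathbb R^{K_0}\}$ for some matrix $C$, where the coordinates in $\mathcal N$ are listed first. Put
$$W=Y_{\mathcal N^c}-C^\top Y_{\mathcal N}=\mathcal E_{\mathcal N^c}-C^\top\mathcal E_{\mathcal N}.$$
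Let $Q_t$ be the law of $W$ given $\mathcal E_{\mathcal N}=t$. By (2), for every $\tau$ we have $Q_{t-\tau}=Q_t$ for a.e. $t$. By Fubini's theorem, $Q_t$ is a.e. constant. So $W$ is independent of $\mathcal E_{\mathcal N}$, and hence of $(X,Y_{\mathcal N})$. It is therefore the least squares residual.

The linear regression of $X$ on $(Y_{\mathcal N},W)$ does not involve $W$. Hence the rows of $\operatorname{cov}(Y)^{-1}\operatorname{cov}(Y,X)$ outside $\mathcal N$ vanish. This matrix has rank $K_0=|\mathcal N|$, so none of its rows in $\mathcal N$ vanishes. Its column space is spanned by $\nu_1,\dots,\nu_{K_0}$, which proves (3). ∎

### Appendix B. Proof of Theorem 2

We may assume $r\ge2$. For densities in $\mathcal F(\varphi,\eta,L)$, write $f_k\rightharpoonup f$ if $\int uf_k\to\int uf$ for every bounded measurable $u$. Fix $\epsilon>0$ and define
$$\mathcal G_{i,n'}=\{f\in\mathcal F(\varphi,\eta,L):\ \operatorname{dist}\{\pi_n(B,f),\mathcal C_i\}\le\epsilon\text{ for all }n\ge n'\}.$$

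**Lemma 2.** *If $f_k\in\mathcal G_{i,n'}$ and $f_k\rightharpoonup f$, then $f\in\mathcal G_{i,n'}$.*

**Proof.** Fix $n$ and a decision. After integrating out the predictors and the randomization, the probability of that decision is $\int u\,f^{\otimes n}$. Here $u$ is a measurable function of the $n$ errors, has values in $[0,1]$, and does not depend on $f$.

The convergence $\int u\,f_k^{\otimes n}\to\int u\,f^{\otimes n}$ holds when $u$ is a linear combination of indicators of measurable rectangles. Such functions are dense in $L^1(\varphi^{\otimes n})$, and all the product densities are at most $2^n\varphi^{\otimes n}$. Hence $\pi_n(B,f_k)\to\pi_n(B,f)$ for each $n$. ∎

It suffices to find integers $n_1,\dots,n_r$ and one density in $\bigcap_i\mathcal G_{i,n_i}$. This gives a distribution within $\epsilon$ of every $\mathcal C_i$. Letting $\epsilon\to0$ and using compactness then gives a common point. Steps 1–4 treat $|\mathcal N_1|>K$, and Step 5 treats the remaining case.

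*Step 1: a family of densities.* By Theorem 1, choose $\mathcal N_0\subset\mathcal N_*$ with $|\mathcal N_0|=\operatorname{rank}(B_{\mathcal N_0})=K$. For $j\notin\mathcal N_0$, write the $j$th column of $B$ as $B_{\mathcal N_0}c_j$. Use the linear coordinates
$$s=y_{\mathcal N_0},\qquad a_j=y_j-c_j^\top y_{\mathcal N_0}\quad(j\notin\mathcal N_0).$$
Translation by $h\in V$ leaves $a=(a_j)$ unchanged. Fix $j_0\in\mathcal N_1\setminus\mathcal N_0$ and put $z=a_{j_0}$.

Consider all pairs $\theta=(m,\psi)$ of bounded even $C^L$ functions of $a$. Give them the metric
$$\|\theta-\theta'\|_\infty+\sum_{R=1}^\infty2^{-R}\,\mathbf 1\{\theta\ne\theta'\text{ somewhere on }|z|\le R\},$$
where $\|\cdot\|_\infty$ is the larger of the two supremum norms. This space is complete. Indeed, a Cauchy sequence converges uniformly and is eventually constant on each slab $\{|z|\le R\}$, so its limit is in $C^L$. The sets
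$$U(\theta;b,R)=\{\theta':\|\theta'-\theta\|_\infty<b,\ \theta'=\theta\text{ on }|z|\le R\},\qquad b>0,\ R=1,2,\dots,$$
form a base of open sets.

Choose $\kappa\in(0,1/2)$ with $\{(1+\kappa)/(1-\kappa)\}^4\le1+\eta$, and put $\Theta=U((1,0);\kappa,1)$. Set $f_0=\varphi$ and $g(s)=\exp(-\|s\|^2)$. For $\theta\in\Theta$, define the density
$$f_\theta(y)\ \propto\ f_0(y)\,m(a)\{1+g(s)\psi(a)\}. \tag{4}$$
Then $f_\theta\in\mathcal F(\varphi,\eta,L)$. By Lemma 2 and dominated convergence, each set $\{\theta:f_\theta\in\mathcal G_{i,n'}\}$ is closed in $\Theta$.

Let $\Theta_i$ consist of the $\theta\in\Theta$ for which $\psi$ depends only on the $a_j$ with $j\in\mathcal N_i\setminus\mathcal N_0$. These sets increase with $i$. Each is an open subset of a closed subspace of our complete space, and so is a Baire space.

Let $\Theta_i^\circ\subset\Theta_i$ be the subset on which $\psi$ actually depends on every one of these $a_j$. It is relatively open. To see that it is dense, add to $\psi$ the function
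$$t\,\chi_R(z)\exp\Big(-\sum_{j\in\mathcal N_i\setminus\mathcal N_0}a_j^2\Big)$$
with $R$ large and $t$ small. For each $j$, at most one value of $t$ makes the sum free of $a_j$.

*Step 2: if $\theta\in\Theta_i^\circ$, then the RTM of $(B,f_\theta)$ is $\mathcal N_i$.* For $h\in\Lambda$,
$$\log\frac{f_\theta(y-h)}{f_\theta(y)}=\log\frac{f_0(y-h)}{f_0(y)}+\log\frac{1+g(s-h_{\mathcal N_0})\psi(a)}{1+g(s)\psi(a)}. \tag{5}$$
The first term is a function of $y_{\mathcal N_*}$, and the second is a function of $y_{\mathcal N_i}$. So $\mathcal N_i$ is an SRM. By Lemma 1, it remains to show that for each $j\in\mathcal N_i$, the continuous function (5) depends on $y_j$ for some $h\in\Lambda$.

Let $j\in\mathcal N_*$. For some $h$, the first term has a nonzero constant derivative in $y_j$. The second term vanishes on the open slab $\{|z|<1\}$. Hence (5) depends on $y_j$.

Let $j\in\mathcal N_i\setminus\mathcal N_*$. Changing $y_j$ changes only $a_j$ and leaves the first term fixed. Take $h\in\Lambda\setminus\{0\}$, so that $h_{\mathcal N_0}\ne0$. Since $g$ is not identically zero and vanishes at infinity, there is an $s$ with $g(s-h_{\mathcal N_0})\ne g(s)$. At this $s$, the second term is strictly monotone in $\psi(a)$, which depends on $a_j$. This proves the claim.

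*Step 3: passing from one model to the larger ones.* Let $O\subset\Theta$ be open and intersect $\Theta_i$. We show that there are an integer $n_i$ and an open set $O'\subset O$, also intersecting $\Theta_i$, such that
$$f_\theta\in\mathcal G_{i,n_i}\quad\text{for every }\theta\in O', \tag{6}$$
including those $\theta$ outside $\Theta_i$.

The set $O\cap\Theta_i^\circ$ is nonempty and open in $\Theta_i$. By Step 2 and the hypothesis of the theorem, it is covered by the closed sets $\{\theta:f_\theta\in\mathcal G_{i,n'}\}$, $n'\ge1$. Baire's theorem gives $\theta_0=(m_0,\psi_0)\in\Theta_i$, $b\in(0,1)$, and integers $R$ and $n_i$, such that $U(\theta_0;b,R)\subset O$ and
$$f_\theta\in\mathcal G_{i,n_i}\quad\text{for every }\theta\in U(\theta_0;b,R)\cap\Theta_i. \tag{7}$$

Put $O'=U(\theta_0;b^2/16,R+1)$. For $\theta=(m,\psi)\in O'$ and $k\ge1$, define
$$\psi_k=\psi_0+\frac b2\chi_R(z)\cos kz,\qquad m_k=m\Big\{1+\frac4b(\psi-\psi_0)\cos kz\Big\}.$$
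These functions are even, belong to $C^L$, and agree with $\psi_0$ and $m_0$ on $\{|z|\le R\}$. Moreover,
$$\|\psi_k-\psi_0\|_\infty\le\frac b2,\qquad\|m_k-m_0\|_\infty\le\frac{b^2}{16}+\frac b2<b .$$
Since $j_0\in\mathcal N_i$, the pair $\theta_k=(m_k,\psi_k)$ lies in the set in (7).

The function $\psi-\psi_0$ vanishes wherever $\chi_R(z)\ne1$. Therefore
$$m_k\psi_k=m\psi+m\Big\{\frac b2\chi_R(z)+\frac4b(\psi-\psi_0)\psi_0\Big\}\cos kz+m(\psi-\psi_0)\cos2kz .$$
So $m_k(1+g\psi_k)$ differs from $m(1+g\psi)$ by fixed bounded functions times $\cos kz$ and $\cos2kz$. The Riemann–Lebesgue lemma, applied also to the normalizing constants, gives $f_{\theta_k}\rightharpoonup f_\theta$. Lemma 2 now yields (6).

*Step 4: iteration.* Start from $O_0=\Theta$ and apply Step 3 for $i=1,\dots,r$ in turn. This is possible because an open set that intersects $\Theta_i$ also intersects $\Theta_{i+1}$. We obtain nonempty open sets $O_1\supset\cdots\supset O_r$. Any $\theta\in O_r$ has $f_\theta\in\bigcap_i\mathcal G_{i,n_i}$, as required.

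*Step 5: the case $|\mathcal N_1|=K$.* Now $\mathcal N_0=\mathcal N_*=\mathcal N_1$, and $B_{\mathcal N_0}\tau$ is a lattice vector for some $\tau\ne0$. Put $\omega=\tau^\top s$. Translation by $h\in\Lambda$ changes $\omega$ by an integer. Take $z=a_{j_0}$ with $j_0\in\mathcal N_2\setminus\mathcal N_0$.

Consider the densities proportional to
$$\varphi(y)\,u(s)\,v(\omega,a), \tag{8}$$
where $u$ and $v$ are even $C^L$ functions, $v$ has period one in $\omega$, and $\|u-1\|_\infty,\|v-1\|_\infty<\kappa$. The factor $v$ is invariant under $\Lambda$. Hence $\mathcal N_0$ is an SRM by Lemma 1, and it is the RTM by Theorem 1(2).

Metrize the pairs $(u,v)$ as in Step 1, using the slabs $\{|\omega|\le R\}$ for $u$ and $\{|z|\le R\}$ for $v$. Baire's theorem gives an integer $n_1$ and a basic neighbourhood on which all densities (8) belong to $\mathcal G_{1,n_1}$. Let this neighbourhood have centre $(u_0,v_0)$ and parameters $b<\kappa$ and $R$.

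In (4), now take
$$f_0\propto\varphi u_0v_0,\qquad g(s)=\chi_R(\omega)\exp(-\|s\|^2).$$
The choice of $\kappa$ still ensures $f_\theta\in\mathcal F(\varphi,\eta,L)$. Put $O_1=U((1,0);b^2/40,R)\subset\Theta$. For $\theta=(m,\psi)\in O_1$, define
$$u_k=u_0\Big\{1+\frac b4\,g\cos2\pi k\omega\Big\},\qquad v_k=v_0\,m\Big\{1+\frac8b\,\psi\cos2\pi k\omega\Big\}.$$
Then $\|u_k-u_0\|_\infty\le b/2$ and $\|v_k-v_0\|_\infty\le b^2/20+4b/5<b$. Also $u_k=u_0$ on $\{|\omega|\le R\}$, and $v_k=v_0$ on $\{|z|\le R\}$. Evenness, periodicity and membership in $C^L$ are preserved. So $(u_k,v_k)$ lies in the neighbourhood above.

By the Riemann–Lebesgue lemma, the corresponding densities (8) converge to $f_\theta$ in the sense $\rightharpoonup$. Thus $f_\theta\in\mathcal G_{1,n_1}$ for every $\theta\in O_1$.

Steps 1–3 remain valid for $i\ge2$ with the new $f_0$ and $g$. Only the case $j\in\mathcal N_*$ of Step 2 needs a different argument. The first term of (5) is now a function of $s$ alone. Because the RTM of $(B,f_0)$ is $\mathcal N_*$, its derivative in $y_j$ is nonzero for some $h$ and some $s$. Every value of $s$ occurs in the slab $\{|z|<1\}$, so the conclusion stands.

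Finally, $O_1$ contains $(1,0)\in\Theta_2$. The iteration of Step 4 can therefore continue from $i=2$. ∎

### Appendix C. Proofs of Theorem 3 and Corollary 1

*Step 1: necessity.* Given an ambiguous chain, choose $\mathcal N_0\subset\mathcal N_1$ of size $K$. Let $B$ have linearly independent columns in $\mathcal N_0$ and zero columns elsewhere. If $X$ is lattice, let one column be a lattice vector. The RTM of $(B,\varphi_q)$ is $\mathcal N_0$, so Theorem 2 gives a common point.

*Step 2: a correct ranking.* We use Theorems 2.1 and 2.2 of Azadkia and Chatterjee [2]. Suppose that a real random variable $U$ is not almost surely a function of a random vector $Z'$. For any random vector $Z$, they define a coefficient $T(U,Z\mid Z')\in[0,1]$ that is zero exactly when $U$ and $Z$ are independent given $Z'$. They also give a statistic that converges to it almost surely under independent sampling, with no further assumptions.

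Let $\iota:\mathbb R^p\to\mathbb R$ be a Borel injection, and put
$$T_j=T\big(\iota(X),Y_j\mid Y_{\mathcal N_F\setminus\{j\}}\big).$$
Since $f>0$, the conditional law of $X$ given any set of responses is equivalent to its marginal law, which is nondegenerate. So the result applies. By Theorem 1(1), $T_j>0$ exactly when $j\in\mathcal N_T$.

Rank the responses by the estimates of $T_j$, and let $\widehat{\mathcal N}_k$ contain the first $k$. Then $P(\widehat{\mathcal N}_{|\mathcal N_T|}=\mathcal N_T)\to1$.

*Step 3: recognizing size $K$ for nonlattice predictors.* We test the independence of regression residuals, in the spirit of [12]. For $|\mathcal N|=K$, let $W=Y_{\mathcal N^c}-C^\top Y_{\mathcal N}$ be the population least squares residual, and let $Z=(X,Y_{\mathcal N})$. Let $D_{\mathcal N}$ be the $L^2$ norm, under the standard normal law for $(u,v)$, of
$$Ee^{\mathrm i(u^\top W+v^\top Z)}-Ee^{\mathrm iu^\top W}\,Ee^{\mathrm iv^\top Z}.$$
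If $D_{\mathcal N}=0$, then $W$ and $Z$ are independent. So $\mathcal N$ is an SRM, and $\mathcal N=\mathcal N_T$ by Theorem 1(2). The converse is Theorem 1(3).

Define $\hat D_{\mathcal N}$ from the empirical characteristic functions and the least squares estimator $\hat C$. With the true $C$, each empirical characteristic function has mean squared error at most $1/n$ at every point. Replacing $C$ by $\hat C$ changes it by at most $\|u\|\,\|\hat C-C\|\,n^{-1}\sum_i\|Y_i\|$. Hence
$$|\hat D_{\mathcal N}-D_{\mathcal N}|=O_p\big(n^{-1/2}+\|\hat C-C\|\big).$$
We always have $\hat C\to C$ in probability. If $D_{\mathcal N}=0$, then $Y_{\mathcal N}W^\top$ has mean zero and finite variance, so $\hat C-C=O_p(n^{-1/2})$.

Accept $\mathcal N$ when $\hat D_{\mathcal N}\le n^{-1/4}$. With probability tending to one, $\mathcal N_T$ is the only accepted set if $|\mathcal N_T|=K$, and no set is accepted otherwise.

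*Step 4: sufficiency.* Fix a point of each $\mathcal C_{\mathcal N}$, and a common point of the requirements along each ambiguous chain. If $X$ is nonlattice and Step 3 accepts exactly one set $\mathcal N$, draw the decision from the point chosen in $\mathcal C_{\mathcal N}$. Otherwise draw it from the point chosen for the chain $\widehat{\mathcal N}_{k_*}\subsetneq\cdots\subsetneq\widehat{\mathcal N}_q$.

With probability tending to one, the distribution used belongs to $\mathcal C_{\mathcal N_T}$. By convexity, the unconditional distribution of the decision is within $o(1)$ of $\mathcal C_{\mathcal N_T}$. This proves Theorem 3.

*Step 5: the corollary.* For (2), take $\mathcal C_{\mathcal N}=\{\rho:\rho(\{\mathcal N\})\ge\gamma_{\mathcal N}\}$. These sets intersect along a chain exactly when the $\gamma_{\mathcal N}$ sum to at most one along it. Taking all $\gamma_{\mathcal N}$ equal gives (1).

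For (3), let $\mathcal C_{\mathcal N}$ require $E|\widehat{\mathcal N}\triangle\mathcal N|\le c$. The ends of a longest ambiguous chain differ in $d-1$ elements. By the triangle inequality, a common point requires $c\ge(d-1)/2$. Conversely, give probability $1/2$ to each end of an ambiguous chain. The expected loss at every member is then $(|\mathcal N_r|-|\mathcal N_1|)/2\le(d-1)/2$.

For (4), let $\gamma$ be the infimum in the statement. Let $\mathcal C_{\mathcal N}$ require both $P(\widehat{\mathcal N}\not\subset\mathcal N)\le\alpha$ and $P(\widehat{\mathcal N}\supset\mathcal N)\ge\gamma$. Take an ambiguous chain $\mathcal N_1\subsetneq\mathcal N_2$. The event $\widehat{\mathcal N}\supset\mathcal N_2$ implies $\widehat{\mathcal N}\not\subset\mathcal N_1$, so a common point forces $\gamma\le\alpha$. ∎

### Appendix D. Proof of Theorem 4

*Step 1: an index of relevance.* A closed subgroup of $\mathbb R^p$ is the sum of a subspace and a discrete subgroup. So there are finitely many points $x_1,\dots,x_J\in G$ that generate a dense subgroup of $G$. Put $h_l=B^\top x_l$.

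Fix $j$, and let $y^t$ denote $y$ with its $j$th coordinate replaced by $t$. By Lemma 1, $j\notin\mathcal N_T$ if and only if, for every $l$,
$$f(y)f(y^t-h_l)-f(y^t)f(y-h_l)=0\quad\text{for a.e. }(y,t). \tag{9}$$
In case (1), let $w$ be the indicator of the unit ball of $\mathbb R^{q+1}$. In case (2), let $w$ be the standard normal density on $\mathbb R^{q+1}$. Define
$$\Delta_j=\sum_{l=1}^J\int\Big|\sqrt{f(y)f(y^t-h_l)}-\sqrt{f(y^t)f(y-h_l)}\Big|\,w(y,t)\,dy\,dt .$$
In both cases, $\Delta_j=0$ exactly when $j\notin\mathcal N_T$. In case (2) this holds because $w>0$. In case (1), the left side of (9) belongs to $C^L$, so it vanishes everywhere once it vanishes on the ball.

*Step 2: estimation.* Let $\hat f$ be the kernel density estimator from the least squares residuals. Use a Lipschitz, compactly supported probability density as kernel, and the bandwidth $b=n^{-1/(2q+4)}$. Let $\tilde f$ be the same estimator from the true errors, and put $\hat h_l=\hat B^\top x_l$.

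The scaled kernel has Lipschitz constant $O(b^{-q-1})$, and $\hat B-B=O_p(b^{q+2})$. Hence
$$\sup_y|\hat f(y-\hat h_l)-\tilde f(y-h_l)|=O_p(b),$$
and the same holds without the shifts. The standard deviation of $\tilde f(y)$ is $O(b^{-q}n^{-1/2})=O(b^2)$, uniformly in $y$. Its bias is $O(b)$ uniformly on compact sets in case (1), and $O(b^\sigma)$ in $L^1$ in case (2).

It follows that each of the four density factors in $\Delta_j$ is estimated with error $O_p(n^{-c})$ in $L^1(w)$, for some $c>0$ depending on $f$. The inequality $|\sqrt u-\sqrt v|^2\le|u-v|$ and the Cauchy–Schwarz inequality show that the plug-in estimator satisfies $\hat\Delta_j-\Delta_j=O_p(n^{-c/2})$. Therefore $\widehat{\mathcal N}=\{j:\hat\Delta_j>1/\log n\}$ is consistent.

If $C^L$ is not quasi-analytic and $d\ge2$, Corollary 1(1) with $\mathcal F'=\mathcal F\cap C^L$ rules out consistency. This gives the final assertion. ∎
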